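# Limits of Learning from Integer Plans in the Stochastic Empty Container Repositioning Problem

Claude

*Autonomous unpublished manuscript*

Separable piecewise linear learning algorithms for the two-stage stochastic empty container repositioning (ECR) problem are attractive because their subproblems are network flows. For the same reason, they observe future costs at or near integer plans. This paper studies the cost of that restriction. We assume one container type and integer data, and that each sampled scenario is used once, at one feasible plan, to obtain a cost and one-sided slopes. Let $n$ be the number of inventory ports and $L$ the range of the slopes. With $T$ samples at integer plans, the expected error relative to the linear programming optimum can be reduced to $nL/8$ plus a term of order $T^{-1/2}$. In the worst case, error below $(1/8-\varepsilon)nL$ requires $\exp(\Omega(\varepsilon^2n))$ such samples, whatever the update rule and even if the final plan is fractional. An obstacle remains when the optimum is unique and integer. We construct such instances in which finding it takes $\exp(\Omega(n^{1/4}))$ samples at integer plans, but only $O(n^{3/4}\log n)$ samples at one half-integer plan. Finally, with basic flows and a fixed slope rule at breakpoints, the SPELL algorithm of Zhou et al. fails to converge to the optimum of an instance that satisfies the hypotheses of their convergence theorem.

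## 1. Introduction

A liner company must move empty containers before it knows future demand and spare vessel capacity. In the usual two-stage model, the first stage is a network flow that fixes the inventories. The second stage is another network flow, solved after the uncertain data are revealed. Each stage is easy by itself, and the difficulty lies in the expected second-stage cost.

*1.1. Motivation.* Zhou, Zhuo, Chen, and Tao [1] proposed the separable piecewise linear learning algorithm (SPELL) for this problem. Its predecessor SHAPE [2] tilts a strongly convex approximation by sampled subgradients. SPELL tilts a piecewise linear approximation with integer breakpoints, so that each subproblem remains a network flow. It adds projected subgradient steps to leave corner solutions, and Theorem 1 of [1] asserts almost sure convergence to an optimum.

This design also determines where the algorithm collects information, because a network solver returns integer plans. We ask how well any algorithm can do with such information. The question goes beyond the integrality gap: an algorithm may average its iterates, and the optimum may itself be integer.

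*1.2. Literature Review.* Two-stage ECR models were studied by Cheung and Chen [3] and Long et al. [4]. Godfrey and Powell [5] and Powell et al. [6] learn separable piecewise linear functions from sampled slopes. Convergence is proved in [6] for separable objectives, and nonseparable objectives are examined numerically. Zhou et al. [7] analyze a hybrid method of the same kind as SPELL and report that, with suitable initial functions, network recourse makes its projection steps unnecessary.

A second line of work concerns information in discrete optimization. Basu et al. [8] give exponential oracle lower bounds for mixed-integer convex programs. There the output must be integer, while the queries are unrestricted. Cheng et al. [9] obtain polynomial sample bounds for integer stochastic programs when each sample reveals its whole cost function. Noisy evaluations at integer points suffice for efficient optimization when the mean objective is $L^\natural$-convex [10] or $M^\natural$-convex [11]. Network recourse is $M^\natural$-convex in each scenario [12], but averaging destroys this property, and [11] proves computational hardness for adversarial sequences of such functions.

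Two results are closest to our upper bound. Epstein and Ma [13] obtain a tight multiplicative rounding guarantee for placing a fixed stock ahead of a bipartite recourse problem, starting from a solved sample average relaxation. Li et al. [14] bound the error floor of gradient methods that keep a real iterate and evaluate gradients at its rounding. We use that device, together with rounding along cycles in the spirit of [15]. Neither result gives an information lower bound for all update rules. Our lower bounds borrow two ideas: hiding a solution from typical queries [16], and planting random parity constraints [17].

*1.3. Contribution.* We obtain three results in the sampling model of Section 2. First, $nL/8$ is the sharp worst-case error threshold for learning from integer plans (Theorems 1 and 2). Second, sampling at integer plans can be superpolynomially less efficient than sampling at fractional plans, even when the linear program has a unique optimum that is integer (Theorem 3). Both lower bounds allow unlimited computation and tolerate small departures from integrality. To our knowledge, neither the threshold nor the separation was known. Third, under the conventions of Section 4.4, we give a counterexample to Theorem 1 of [1].

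Section 2 states the model, and Section 3 gives an algorithm that attains the threshold. Section 4 presents the hard instances, and Section 5 concludes. The appendix proves the lower bounds.

## 2. Problem Formulation

*2.1. Two-Stage Stochastic ECR Model.* We consider the model of [1] with one container type, in general network form.

Stage 1 is a directed network with integer supplies, finite integer capacities, and cost vector $c$. Flow balance is imposed at every node except a root. The feasible flows, called *plans*, form a nonempty polytope $X$. There are $n$ distinguished arcs entering the root, and their flows $s=Bx$ are the closing inventories. We call the corresponding locations *ports*.

There are finitely many scenarios $\omega$. Each is a rooted network with integer supplies and demands, integer or infinite capacities, and nonnegative costs. Inventory $s_p$ is added to the supply at the entry node of port $p$. Every node can lease containers from the root and send surplus to it. Hence the minimum cost $Q(s,\omega)$ is finite and convex for all $s\in\mathbb R^n$. The problem is

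$$f^*=\min_{x\in X}f(x),\qquad f(x)=c^\top x+E_\omega Q(Bx,\omega).\tag{1}$$

The *error* of a plan is $f(x)-f^*$.

Let $g^+(s,\omega)$ and $g^-(s,\omega)$ be the vectors of right and left partial derivatives of $Q$. We assume that their $p$th components always lie in a known interval $[a_p,a_p+L]$. For example, $L$ can be the leasing cost plus the cost of storage to the end of the horizon.

The following facts about networks are known [12, 18]. We include a proof and suppress $\omega$.

**Proposition 1.** *Both $g^+(s)$ and $g^-(s)$ are subgradients of $Q$ at $s$. If $s$ is integer and $p\ne q$, then*

$$g_p^+(s)=Q(s+e_p)-Q(s),\qquad g_q^-(s)=Q(s)-Q(s-e_q),\tag{2}$$

$$Q(s+e_p-e_q)-Q(s)\le g_p^+(s)-g_q^-(s).\tag{3}$$

*Proof.* Write $\xi$, $\kappa$, and $c'$ for the second-stage supplies, capacities, and costs. By duality, $Q(s)$ is the maximum of

$$\xi^\top\pi+\sum_ps_p\pi_p-\sum_{(i,j)}\kappa_{ij}(\pi_i-\pi_j-c'_{ij})^+$$

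over node potentials $\pi$ that vanish at the root, with $\infty\cdot0=0$. This function is supermodular in $\pi$. Its maximizers, and hence the subgradients of $Q$, are therefore closed under componentwise maximum and minimum. The greatest and least subgradients are $g^+$ and $g^-$.

For $0\le t\le1$, flow integrality writes an optimal flow for $s+te_p$ as a mixture of integer flows for $s$ and $s+e_p$. Together with convexity, this makes $Q$ affine on that segment, which gives (2). Finally, the subgradient $g^-(s+e_p)$ gives

$$Q(s-e_q)\ge Q(s+e_p)-g_p^-(s+e_p)-g_q^-(s+e_p).$$

Substituting (2) yields (3). □

*2.2. Sampling Model.* An algorithm knows stage 1 and learns about stage 2 only through samples. To take a sample, it chooses a plan $x\in X$, and a fresh independent scenario $\omega$ is drawn. With $s=Bx$, the *reply* consists of $Q(s,\omega)$, the vector $g^+(s,\omega)$, and $g_p^-(s,\omega)$ for every port with integer inventory. The algorithm may be adaptive and randomized, and it may finally output any plan in $X$.

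A plan is *$\rho$-integral* if $Bx$ is within $\ell_1$ distance $\rho$ of $\mathbb Z^n$. An algorithm is $\rho$-integral if it samples only at such plans. Methods that read the scenario data or reuse a scenario, such as sample average approximation, are outside this model.

We take the breakpoint spacing to be 1. For spacing $\delta$, with supplies, demands, and capacities that are multiples of $\delta$, all errors and distances below are multiplied by $\delta$.

## 3. Solving Methodology

Our algorithm keeps a fractional plan, rounds it before each sample, and moves along the averaged slope $\bar g=(g^++g^-)/2$. By Proposition 1, $\bar g$ is a subgradient. The rounding needs no knowledge of stage 2.

**Proposition 2.** *For every $x\in X$ there is a random integer plan $Z$, whose law depends only on $x$ and the first-stage network, such that $EZ=x$ and, for every $\omega$,*

$$E\big[\bar g(BZ,\omega)^\top(BZ-Bx)\big]\le nL/8.\tag{4}$$

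*Proof.* Let $\mathcal N$ be the set of integer plans $Z$ with $\lfloor x\rfloor\le Z\le\lceil x\rceil$. It is finite, and it is nonempty by flow integrality. For each $Z\in\mathcal N$, decompose the circulation $x-Z$ as

$$x-Z=\sum_C\lambda_C\chi_C,\qquad\lambda_C>0.$$

Here each $\chi_C$ is the signed incidence vector of a simple cycle, and its nonzero entries have the same signs as those of $x-Z$. In particular, $Z+\chi_C\in\mathcal N$.

Consider the continuous-time Markov chain on $\mathcal N$ that jumps from $Z$ to $Z+\chi_C$ at rate $\lambda_C$. Draw $Z$ from a stationary law of this chain. Every function $\varphi$ on $\mathcal N$ then satisfies

$$E\sum_C\lambda_C\,[\varphi(Z+\chi_C)-\varphi(Z)]=0.\tag{5}$$

Taking $\varphi(Z)=Z$ gives $EZ=x$.

Fix $\omega$, and put $s=Bx$ and $S=BZ$. Let $g_p^{\rm in}$ be the slope at $S$ that faces $s$: it is $g_p^+(S)$ if $S_p<s_p$, and $g_p^-(S)$ otherwise. Let $g_p^{\rm out}$ be the other one-sided slope.

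A simple cycle passes through the root at most once, so $B\chi_C$ is $0$, $e_p$, $-e_q$, or $e_p-e_q$. The sign condition gives $S_p<s_p$ and $S_q>s_q$. By (2) and (3),

$$(g^{\rm in})^\top B\chi_C\ge Q(S+B\chi_C)-Q(S).$$

Multiplying by $\lambda_C$, summing, and applying (5), we obtain

$$E\big[(g^{\rm in})^\top(S-s)\big]\le0.\tag{6}$$

Let $\theta_p$ be the fractional part of $s_p$. Since $ES_p=s_p$,

$$E[g_p^{\rm out}(S_p-s_p)]=E[(g_p^{\rm out}-a_p)(S_p-s_p)]\le L\,E(S_p-s_p)^+=L\theta_p(1-\theta_p)\le L/4.$$

Summing over $p$ and averaging with (6) proves (4). □

Let $R>0$ bound the Euclidean diameter of $X$. Let $G>0$ bound $\|c+B^\top g\|_2$ over all $g\in\prod_p[a_p,a_p+L]$, and let $P_X$ be the projection onto $X$. The algorithm is as follows.

- *Step 1.* Choose $x^1\in X$ and set $\alpha=R/(G\sqrt T)$.
- *Step 2.* For $t=1,\dots,T$, round $x^t$ to $Z^t$ by Proposition 2 and sample at $Z^t$. Set $w^t=c+B^\top\bar g(BZ^t,\omega^t)$ and $x^{t+1}=P_X(x^t-\alpha w^t)$.
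- *Step 3.* Output one of $Z^1,\dots,Z^T$, chosen uniformly.

**Theorem 1.** *This algorithm samples and outputs only integer plans, and its expected error is at most $nL/8+RG/\sqrt T$.*

*Proof.* Let $x^*$ be optimal. The subgradient inequality gives

$$Ef(Z^t)-f^*\le E[(w^t)^\top(x^t-x^*)]+E[(w^t)^\top(Z^t-x^t)].$$

Given the past, $Z^t$ and $\omega^t$ are independent. Proposition 2 therefore bounds the last term by $nL/8$. Since projection is nonexpansive,

$$2\alpha(w^t)^\top(x^t-x^*)\le\|x^t-x^*\|_2^2-\|x^{t+1}-x^*\|_2^2+\alpha^2G^2.$$

Summing over $t$ gives $\sum_t(w^t)^\top(x^t-x^*)\le RG\sqrt T$, and the result follows. □

Theorem 1 counts samples; we make no claim about the time needed to draw from the stationary law. Sampling at $x^t$ itself and using $g^+$ gives the classical bound $RG/\sqrt T$. We next show that the additional term is unavoidable.

## 4. Worst-Case Performance Analysis

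*4.1. Test Network.* In all our instances, leasing is available only in stage 2 and costs $L$ per container. Every other cost is zero, so all slopes lie in $[-L,0]$. Formulas are written for $L=1$.

In stage 1, a *pair* $i$ consists of two ports, $(i,0)$ and $(i,1)$. One container starts at the first port, and an amount $y_i\in[0,1]$ is shipped to the second. Their inventories are $1-y_i$ and $y_i$.

Stage 2 has two additional demand nodes: a main terminal with demand $D$ and a side terminal with demand $h$. In its first period, vessels sail between the ports. In its second period, they sail from the ports to the terminals. A scenario sets the remaining capacities of these sailings. An *open* sailing has capacity $2n$, which never binds near a feasible plan. Each port has one of three roles, and all sailings not listed have capacity zero.

- A port in a *group* $K_j$ has an open sailing to a designated member of that group. That member has a sailing of capacity $r$ to the main terminal.
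- A *direct* port has an open sailing to the main terminal. The direct ports form a set $H$, and those in a subset $F\subseteq H$ also have an open sailing to the side terminal.
- Every other port is *isolated* and has a local demand $d_p\ge0$.

Write $s(K)=\sum_{p\in K}s_p$. The groups can deliver

$$W(s)=\sum_j\min\{s(K_j),r\}.$$

By the max-flow min-cut theorem, the terminals can receive $\min\{W(s)+s(H),\,D+s(F),\,D+h\}$ in total. Thus, for nonnegative $s$ near a feasible inventory,

$$Q(s,\omega)=\max\{D+h-W(s)-s(H),\ h-s(F),\ 0\}+\sum_{p\text{ isolated}}(d_p-s_p)^+.\tag{7}$$

Negative inventory must be covered by leasing, so $Q(s,\omega)=Q(s^+,\omega)+\|s-s^+\|_1$. In particular, the left slope at an empty port is $-1$.

Every feasible plan in our instances has $s(H)=h$. We call a sample *masked* if $D-W(s)>h$. The first term of the maximum in (7) is then strictly largest, and $Q$ agrees near $s$ with

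$$Q^0(s,\omega)=D+h-W(s)-s(H)+\sum_{p\text{ isolated}}(d_p-s_p)^+,\tag{8}$$

extended to negative inventories in the same way. This function does not involve $F$. Our constructions make integer plans use the groups so poorly that almost every sample is masked.

Groups will contain only ports of pairs. If a plan is $\rho$-integral, rounding each $y_i$ to a nearest integer gives pair inventories $S$ with

$$|W(s)-W(S)|\le\rho.\tag{9}$$

*4.2. Optimality of the Constant 1/8.* A *block* consists of two pairs $i$ and $j$, with $r=1$. A fair coin divides its four ports into two groups, either

$$\{(i,1),(j,0)\},\ \{(i,0),(j,1)\}\qquad\text{or}\qquad\{(i,1),(j,1)\},\ \{(i,0),(j,0)\}.$$

The delivery of the block falls short of 2 by, respectively,

$$|y_i-y_j|\qquad\text{or}\qquad|y_i+y_j-1|.\tag{10}$$

At $y_i=y_j=1/2$ there is no shortfall. At any integer plan, the shortfall is 0 or 1 with equal probability. This is a network version of the familiar $3/4$ gap example for maximum satisfiability [19].

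Given $\varepsilon$ and $n$, set

$$m=\lfloor(n-\sqrt n)/4\rfloor,\qquad D=2m,\qquad h=\lfloor(1/8-\varepsilon/2)n\rfloor.$$

Use $m$ blocks with independent coins, and let the other $n-4m$ ports form $H$. In stage 1, one port of $H$ holds $h$ containers and can ship them freely to the other ports of $H$. The instances are indexed by $\sigma\in H$, and instance $\sigma$ has $F=\{\sigma\}$.

**Theorem 2.** *Fix $0<\varepsilon<1/8$, and let $n$ be sufficiently large. Every $(\varepsilon n/4)$-integral algorithm that takes at most $\exp(\varepsilon^2n/16)$ samples has expected error at least $(1/8-\varepsilon)nL$ on one of these instances. This holds even if each reply includes the whole subdifferential of $Q(\cdot,\omega)$ at the sampled inventory.*

These instances have $R=O(n)$ and $G=L\sqrt n$. By Theorem 1, error $(1/8+\varepsilon)nL$ is attainable on them with $O(n/\varepsilon^2)$ samples at integer plans. The required number of samples therefore changes from polynomial to exponential at $1/8$.

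*4.3. Instances with an Integer Optimum.* The optimum in Theorem 2 is fractional, whereas an operator must ship whole containers. We now hide an integer plan that uses the groups unusually well.

Let $k\ge2$ and $n\ge2^{14}k^3$ be even. Use $N=n/2$ pairs, let $Y\sim\mathrm{Bin}(k,1/2)$, and set

$$r=\frac k2,\qquad m=\Big\lfloor\frac n{8k}\Big\rfloor,\qquad \mu=E\min\{Y,r\},\qquad\gamma=2^{-k}\binom{k-2}{r-1},$$

$$h=\lfloor m\gamma/4\rfloor,\qquad D^0=\lceil m\mu+3m\gamma/4\rceil.$$

The instances are indexed by $\sigma\in\{0,1\}^N$. Write $s^\sigma$ for the inventory of the plan $y=\sigma$. A scenario of instance $\sigma$ is generated as follows.

1. Choose uniformly at random disjoint sets of pairs $I_0,I_1,\dots,I_m$, with $|I_0|=h$ and $|I_j|=k$ for $j\ge1$.
2. Both ports of each pair in $I_0$ are direct, and $F=\{(i,\sigma_i):i\in I_0\}$.
3. Independently for each $j\ge1$, choose bits $(\tau_i)_{i\in I_j}$ uniformly subject to
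$$\#\{i\in I_j:\tau_i=\sigma_i\}\equiv r\pmod2.\tag{11}$$
The group $K_j$ is $\{(i,\tau_i):i\in I_j\}$. The other port of each of these pairs is isolated, with demand zero.
4. All remaining ports are isolated, with independent demands uniform on $\{0,1,2\}$.
5. The main demand is $D=\min\{D^0,W(s^\sigma)\}$.

Condition (11) raises the average delivery of the hidden plan. The local demands imitate the slopes of group members, which prevents an algorithm from reading off the parities.

**Theorem 3.** *For $k$ and $n$ as above, put*

$$\rho=\frac n{400k^{3/2}},\qquad\eta=2\exp\Big(-\frac n{2^{14}k^3}\Big)+n\Big(\frac{36k}n\Big)^{k/2}.$$

*(a) In instance $\sigma$, the integer plan $y=\sigma$ is the unique optimum of (1).*

*(b) For every $\rho$-integral algorithm taking at most $1/(4\eta)$ samples, there is an instance on which its expected error is at least $nL/(1600k^{3/2})$ and it misses the optimum with probability at least $1/4$.*

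*(c) On every instance, $O(k^3\log n)$ samples at $y=(1/2,\dots,1/2)$ identify the optimum with probability at least $1-1/n$.*

For fixed $k$, the theorem compares $\Omega(n^{k/2-1})$ samples with $O(\log n)$ samples. Hence no algorithm that samples at integer plans reaches error $\varepsilon nL$ on all these instances with a number of samples polynomial in $n$ and $1/\varepsilon$. For $k=2\lfloor n^{1/4}/2\rfloor$ and large $n$, it compares $\exp(\Omega(n^{1/4}))$ samples with $O(n^{3/4}\log n)$. The constants are large, so the separation is asymptotic.

*4.4. Convergence Performance of SPELL.* In [1], the initial approximation at port $p$ interpolates $b(s_p-\bar s_p)^2$ at the breakpoints, where $b>0$. A learning step adds a linear term and solves the resulting network problem. If the approximation has the same slope vector $\hat q$ at this solution as at the last update point, SPELL takes steps

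$$x\leftarrow P_X\big(x-\alpha_t(c+B^\top g)\big)$$

until the slope vector changes. It then takes another learning step. Here $g$ is a sampled subgradient and $0<\alpha_t\le1$.

We fix two conventions. The network solver returns a basic, hence integer, optimal flow. At breakpoints, $\hat q$ is the left slope, the right slope, or a fixed weighted average of the two, with the same rule at all ports. The interpolant is continued beyond the feasible range, so both slopes exist.

**Proposition 3.** *Under these conventions, on the networks of this section, every SPELL iterate is an integer plan or is one projection step from an integer plan. If that step has size $\alpha_t$, the iterate is $(\alpha_tnL)$-integral.*

*Proof.* In these networks the inventory determines the plan, and total inventory is constant. A run of projection steps begins at an integer plan $Z$. The first step that moves the plan raises one inventory and lowers another.

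The slopes of successive pieces increase strictly. Under the right-slope rule, lowering an integer inventory therefore changes its slope. Under the left-slope rule, raising it does, and under an intermediate rule both do. Thus the run ends at its first move. Finally,

$$\|Bx-BZ\|_1\le\sqrt n\,\|x-Z\|_2\le\sqrt n\,\alpha_t\|g\|_2\le\alpha_tnL.\qquad\square$$

Consequently, Theorems 2 and 3 apply to SPELL with $g=g^+$, including any averaging of its iterates, when costs are scaled so that $L\le\varepsilon/4$ and $L\le\rho/n$, respectively. The next statement needs no scaling.

**Corollary 1.** *Let $n$ be a multiple of 4. Take $n/4$ blocks, with $D=n/2$, $h=0$, and no other ports. Under the above conventions, if $\alpha_t\to0$, the error of the SPELL iterates tends to $nL/8$ on every sample path.*

*Proof.* By (10), the optimal cost is zero and every integer plan costs $nL/8$. By Proposition 3, the distance from the iterates to the set of integer plans tends to zero, and $f$ is Lipschitz. □

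For $n=4$, this instance has two scenarios. It satisfies assumptions (A.1)–(A.6) of [1] with $\alpha_t=1/(t+2)$. Compactness, convexity, continuity, and the step conditions are immediate. The sampled slopes are bounded, and so is the accumulated linear term, which is a convex combination of bounded vectors by equation (24) of [1]. The growth assumption (A.6) holds because $|\hat q_p^0(s_p)-2b(s_p-\bar s_p)|\le b$ and linear terms do not alter slope differences.

Thus Theorem 1 of [1] fails under these conventions. Its proof applies an optimality inequality to the first iterate of each update process. That iterate may come from a projection step, in which case it need not minimize the approximation.

## 5. Conclusion

When each scenario is observed once, through its cost and slopes at a feasible integer plan, the worst-case error threshold is $nL/8$. Averaging the two one-sided slopes and rounding along cycles approaches this threshold, and no update rule improves the constant with subexponentially many samples. Even a unique integer optimum can require superpolynomially many such samples, although a half-integer plan reveals it quickly. An algorithm that avoids these bounds must sample well away from the integer plans or extract more from each scenario.

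The hard instances use correlated vessel capacities, and they do not contradict the good computational results in [1]. It remains open whether error $\varepsilon nL$, for some fixed $\varepsilon>0$, requires superpolynomially many samples when the optimum is known to be integer.

## Appendix

### A. Proofs of the Lower Bounds

We use one concentration inequality and three lemmas. Throughout, $L=1$, the index $\sigma$ is uniformly distributed, and TV denotes total variation distance.

**Bounded Differences Inequality** (from [20]). *Let $\varphi$ be a function of $J$ independent random variables, and suppose that changing one variable changes $\varphi$ by at most $a$. For $t>0$, each of $P(\varphi\ge E\varphi+t)$ and $P(\varphi\le E\varphi-t)$ is at most $\exp(-2t^2/(Ja^2))$.*

The first lemma is the standard reduction from adaptive algorithms to a single sample. Let $P_{\sigma,x}$ be the law of the reply at plan $x$ in instance $\sigma$.

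**Lemma 1.** *Suppose there are reference laws $P_{0,x}$, not depending on $\sigma$, such that $E_\sigma\mathrm{TV}(P_{\sigma,x},P_{0,x})\le\eta$ for every $\rho$-integral plan $x$. Let $\ell(\sigma,x)\in[0,1]$ satisfy $E_\sigma\ell(\sigma,x)\ge\ell_0$ for all $x\in X$. Then the output $\hat x$ of any $\rho$-integral algorithm with at most $T$ samples satisfies $E\ell(\sigma,\hat x)\ge\ell_0-T\eta$.*

*Proof.* Run a second copy of the algorithm, with the same internal randomness, on replies from the reference laws. Stop this copy with an arbitrary output if it cannot continue or requests a plan that is not $\rho$-integral. Its plans and its output are independent of $\sigma$.

While the two histories agree, couple the next replies maximally. The probability of a first disagreement at sample $t$ is at most $E\,\mathrm{TV}(P_{\sigma,x_t},P_{0,x_t})\le\eta$, where $x_t$ is the plan of the reference copy. The outputs therefore differ with probability at most $T\eta$. The reference output has expected loss at least $\ell_0$. □

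The other two lemmas concern the instances of Section 4.3. The bound $\binom{2j}j\ge4^j/(2\sqrt j)$ for $j\ge1$, with a direct check for $k=2$, gives $(32k)^{-1/2}\le\gamma\le1/4$. Since $n\ge2^{14}k^3$,

$$m\ge\frac n{16k},\qquad \frac{m\gamma}4\ge h\ge\frac n{363k^{3/2}}-1\ge\rho,\qquad mk+h\le\frac N2.\tag{A.1}$$

**Lemma 2.** *Fix a $\rho$-integral plan. Over the choice of $\sigma$ and the scenario, the probability that $D\ne D^0$ or that the sample is not masked is at most $2\exp(-n/(2^{14}k^3))$.*

*Proof.* Condition on $I_0,\dots,I_m$. For fixed $\sigma$, the inventory $s^\sigma(K_j)$ is distributed as $Y$ conditioned on $Y\equiv r\pmod2$. This law has density $1+(-1)^{Y-r}$ relative to the binomial law. Since $E(-1)^Y=0$ and $\min\{Y,r\}=r-(r-Y)^+$,

$$E\big[(-1)^{Y-r}\min\{Y,r\}\big]=(-1)^{r-1}2^{-k}\sum_{z=0}^{r-1}(-1)^z\binom kz(r-z)=\gamma.$$

The last equality holds because the sum is the coefficient of $t^{r-1}$ in $(1-t)^k(1-t)^{-2}$. Hence $EW(s^\sigma)=m(\mu+\gamma)$.

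Each group is determined by $k-1$ free bits. Changing one of them also changes the last bit, and so changes $W(s^\sigma)$ by at most 2. As $W(s^\sigma)$ is an integer,

$$P(D\ne D^0)=P\Big(W(s^\sigma)<m\mu+\frac{3m\gamma}4\Big)\le\exp\Big(-\frac{m\gamma^2}{32k}\Big)\le\exp\Big(-\frac n{2^{14}k^3}\Big).$$

Now let $s$ be the sampled inventory and $S$ its rounding. If $D=D^0$ and the sample is not masked, then (9) and (A.1) give

$$W(S)\ge D^0-h-\rho\ge m\mu+m\gamma/4.$$

The parities of $\sigma$ on the disjoint sets $I_j$ are independent and uniform. After averaging over $\sigma$, all $mk$ bits $\tau_i$ are therefore independent and uniform. Thus $EW(S)=m\mu$, and the last display has probability at most $\exp(-m\gamma^2/(8k))$. Adding the two bounds proves the lemma. □

For $0\le j\le m$, let $P^j_{\sigma,x}$ be the law of the reply computed from $Q^0$ with $D=D^0$, when (11) is imposed only on groups $1,\dots,j$. The other groups use independent uniform bits. The law $P^0_{\sigma,x}$ does not depend on $\sigma$, and we use it as the reference law $P_{0,x}$.

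**Lemma 3.** *For every plan $x$ and every $1\le j\le m$,*

$$E_\sigma\mathrm{TV}(P^j_{\sigma,x},P^{j-1}_{\sigma,x})\le(36k/n)^{k/2}.$$

*Proof.* Condition on $I_0$ and on all groups other than $K_j$. These data have the same joint law with $\sigma$ in both experiments, so it suffices to bound the average conditional distance.

Let $U$ be the set of pairs not used by these data, and put $u=|U|$. By (A.1), $u\ge n/4$. The restriction of $\sigma$ to $U$ is still uniform, and $I=I_j$ is an independent uniform $k$-subset of $U$.

We first express the reply through a finite record. Let $s=Bx$, $z=s(K_j)$, and $\beta=\mathbf 1\{z<r\}$. For each of the $2u$ ports of $U$, define

$$v_p=\begin{cases}d_p&\text{if }p\text{ is isolated},\\2&\text{if }p\in K_j\text{ and }z<r,\\1&\text{if }p\in K_j,\ z=r,\text{ and }s_p=1,\\0&\text{otherwise.}\end{cases}$$

At each of these ports, the right slope of $Q^0$ is $-\mathbf 1\{v_p>s_p\}$. The left slope is $-\mathbf 1\{v_p\ge1\}$ if $s_p=1$, and it is $-1$ if $s_p=0$. The contribution of these ports to the value of $Q^0$ is

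$$\sum_p(v_p-s_p)^+-(2k-r)\beta-r.$$

The reply is therefore a function of the conditioned data and the record $\nu=(v,\beta)$, and this function does not involve $\sigma$. There are at most $2\cdot9^u$ records.

We next compare the two laws of the record. Put $\psi_I(\sigma)=(-1)^{\sum_{i\in I}\sigma_i}$. Since $k$ is even, imposing (11) multiplies the uniform probability of the bits of group $j$ by

$$1+(-1)^{r+\sum_{i\in I}\tau_i}\psi_I(\sigma).$$

With $M=\binom uk$, the two probabilities of a record $\nu$ thus differ by

$$\Delta_\sigma(\nu)=\frac1M\sum_I\psi_I(\sigma)A_I(\nu),\qquad A_I(\nu)=E\big[(-1)^{r+\sum_{i\in I}\tau_i}\mathbf 1\{\text{record}=\nu\}\,\big|\,I\big].$$

The expectation uses uniform bits, so $A_I$ does not depend on $\sigma$. Clearly $\sum_\nu|A_I(\nu)|\le1$. Given $I$, the record contains $2(u-k)$ independent uniform demands, so $|A_I(\nu)|\le9^{k-u}$.

The functions $\psi_I$ are orthonormal. Hence

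$$E_\sigma\sum_\nu\Delta_\sigma(\nu)^2=\frac1{M^2}\sum_I\sum_\nu A_I(\nu)^2\le\frac{9^{k-u}}M.$$

By the Cauchy–Schwarz inequality and $M\ge(u/k)^k$,

$$\frac12E_\sigma\sum_\nu|\Delta_\sigma(\nu)|\le\frac12\sqrt{\frac{2\cdot9^k}M}\le\Big(\frac{9k}u\Big)^{k/2}\le\Big(\frac{36k}n\Big)^{k/2}.$$

Passing from the record to the reply cannot increase total variation distance. □

*Proof of Theorem 2.* We use the parameters of Section 4.2. The plan with all $y_i=1/2$ and $s_\sigma=h$ has cost zero. By (7), the error of any plan is at least $h-s_\sigma$.

Let the reference reply be computed from $Q^0$. Its law does not depend on $\sigma$. On a masked sample it equals the true reply, including the subdifferential.

Fix an $(\varepsilon n/4)$-integral plan with rounding $S$. By (10), $D-W(S)$ has law $\mathrm{Bin}(m,1/2)$. By (9), an unmasked sample requires $D-W(S)\le h+\varepsilon n/4$. For large $n$, we have $m/2-h-\varepsilon n/4\ge\varepsilon n/8$. Since $m\le n/4$, an unmasked sample has probability at most $\exp(-\varepsilon^2n/8)$.

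Apply Lemma 1 with $\ell(\sigma,x)=1-s_\sigma/h$. Since $|H|\ge\sqrt n$, we may take $\ell_0=1-n^{-1/2}$. The expected error, averaged over $\sigma$, is at least

$$h\big(1-n^{-1/2}-e^{-\varepsilon^2n/16}\big)\ge(1/8-\varepsilon)n$$

for large $n$. Some instance has at least this expected error. □

*Proof of Theorem 3.* (a) If $d$ is uniform on $\{0,1,2\}$ and $0\le t\le1$, then $E(d-t)^+=1-2t/3$. Each pair with random local demands therefore contributes $4/3$ to the expected cost, whatever the plan. By (7), there is a constant $C$ such that

$$f(x)=C+E\max\Big\{D-W(Bx),\ \sum_{i\in I_0}|y_i-\sigma_i|\Big\}.$$

Since $D\le W(s^\sigma)$ in every scenario, the plan $y=\sigma$ costs exactly $C$. Each pair belongs to $I_0$ with probability $h/N$. Hence $f^*=C$ and

$$f(x)-f^*\ge\frac hN\|y-\sigma\|_1,\tag{A.2}$$

which proves (a).

(b) Fix a $\rho$-integral plan $x$. Lemma 2 bounds $E_\sigma\mathrm{TV}(P_{\sigma,x},P^m_{\sigma,x})$. Adding the $m\le n$ bounds from Lemma 3 gives $E_\sigma\mathrm{TV}(P_{\sigma,x},P_{0,x})\le\eta$.

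Apply Lemma 1 with $\ell(\sigma,x)=\|y-\sigma\|_1/N$ and $\ell_0=1/2$. On some instance, the expected loss is at least $1/4$. The loss is at most 1 and vanishes at the optimum, so the algorithm misses the optimum with probability at least $1/4$. By (A.1) and (A.2), its expected error is at least $h/4\ge n/(1600k^{3/2})$.

(c) At the half-integer plan, every group holds exactly $r$ containers. Thus $W(s)=mr\ge D$, while $h-s(F)=h/2>0$. The middle term of the maximum in (7) is strictly largest.

For pair $i$, consider the difference $g^+_{(i,1-\sigma_i)}-g^+_{(i,\sigma_i)}$, which lies in $[-1,1]$. It equals 1 if $i\in I_0$, and it equals 0 if $i\in I_j$ for some $j\ge1$. Otherwise its conditional mean is zero, by symmetry of the local demands. Its mean is therefore $h/N\ge1/(200k^{3/2})$.

In each pair, place the container at the port with the smaller average right slope over $T$ samples. By the bounded differences inequality and a union bound, the probability of any mistake is at most $N\exp(-T(h/N)^2/2)$. This is at most $1/n$ when $T=\lceil4(N/h)^2\ln n\rceil=O(k^3\log n)$. □
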